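# Universal saddle networks: Learning convex–concave functions via tensor product

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a learned function is handed to an optimizer, one wants a network that has the required shape for every value of its parameters. Universal architectures of this kind are known for convex functions. For convex–concave (saddle) functions, the existing explicit architectures are sums of constrained products, and their approximation theorem requires dimension one and a Monge-type condition. We settle the universality problem in every dimension. We construct a feedforward network that is exactly convex–concave for all parameters and is universal. It approximates every bounded 1-Lipschitz saddle function of $d$ variables to accuracy $\varepsilon$ with size $\varepsilon^{-d/2}$ up to logarithmic factors, which is optimal at polylogarithmic depth. We also prove that enforcing the shape product by product is never universal. More generally, if sums from any family of saddle functions are universal, then a number of terms depending only on the dimension already suffices in the interior of the domain.

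## 1 Introduction

Shape constraints allow a learned model to be optimized with guarantees. The standard example is the input convex neural network [1], which is convex by construction and approximates every Lipschitz convex function [6]. Related architectures have been developed for semiconvex and quasiconvex functions [13].

In zero-sum games, robust learning and Lagrangian duality, the relevant objects are *saddle functions* $f(x,y)$, which are convex in $x\in\mathbb R^m$ and concave in $y\in\mathbb R^n$. The usual rules for building convex networks do not apply to them. For instance, a maximum of two saddle functions need not be concave in $y$.

Two approaches are available. The first represents $f$ implicitly as the value of a convex program. This representation goes back to Rockafellar [15, Part VII] and underlies disciplined saddle programming [11, 16]. Each evaluation then requires solving the program, and stopping a solver early can destroy the shape. The second approach is explicit. Warin [22] recently introduced separable saddle networks, whose factors obey sign and curvature constraints. He proved an approximation theorem in dimension one under a mixed Monge-type convexity condition. To our knowledge, this is the strongest guarantee for an explicit architecture.

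Two questions therefore remain. Are such separable networks universal without the extra condition? If they are not, is there any explicit architecture that is convex–concave by construction and universal, and how large must it be?

Our starting point is the theory of MIONet by Jin, Meng and Lu [9]. They approximate a map of several inputs by sampling it on a product grid and contracting the resulting core tensor with one partition of unity per input. They also rewrite this high-rank form as a sum of products. We show that the two forms behave very differently under a saddle constraint.

- Imposing the constraint on the **whole core tensor** gives a universal architecture of nearly optimal size (Theorems 1 and 3).
- Imposing it on **each product** is never universal. The same holds for any fixed formula that fuses a bounded number of branch outputs (Theorem 2 and Corollary 2).

Several tools are borrowed. Besides [9] and [15], we use the max-affine approximation argument of [8, 2], and folding and subgrid encodings for ReLU networks [20, 25]. The size lower bound follows the method of [24]. Theorem 2 is inspired by the density of extremal convex functions [10, 5] and by Shephard's work on approximation by Minkowski sums [18].

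Section 2 develops the approximation theory, and Section 3 assembles the network. Section 4 gives two applications, and Section 5 concludes.

## 2 Approximation theory

Let $m,n\ge1$, $d=m+n$, $z=(x,y)$, $Q=[0,1]^d$ and $Q'=[-1,2]^d$. For compact convex sets $X\subset[0,1]^m$ and $Y\subset[0,1]^n$, let $\mathcal S(X\times Y)$ be the cone of continuous saddle functions, with the uniform norm. Let $\mathcal S_1(X\times Y)$ consist of those that are 1-Lipschitz and bounded by 1 in absolute value. We write $|\cdot|$ for the Euclidean norm and $u_+=\max(u,0)$. Constants $c,C>0$ and those in $O(\cdot)$ depend only on $d$. Proofs are collected in Appendix A.

### 2.1 Saddle functions of two scalar inputs

Suppose first that $m=n=1$. If $\phi_k$ are the hat functions of a grid $(t_k)$, then
$$\sum_{k,l}f(t_k,t_l)\,\phi_k(x)\phi_l(y)$$
is a saddle function whenever $f$ is. Its individual terms, however, are not. The next example shows that no other decomposition can repair this.

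**Example 1.** On $[-1,1]^2$, let
$$f(x,y)=x^2(1-4y^2)^2-16y^4 .$$
It is a saddle function, since $f_{xx}\ge0$ and $f_{yy}=-16x^2-192y^2(1-x^2)\le0$. Its uniform distance from every sum of convex–concave products $a(x)b(y)$ is at least $1/6$.

To see this, put $D_g(y)=g(1,y)+g(-1,y)-2g(0,y)$. For a nonzero convex–concave product $g$, the factor $b$ is a multiple of a concave function. Thus $D_g$ is nonnegative and is either convex or concave. In both cases
$$D_g(0)\le D_g(\tfrac12)+D_g(-\tfrac12).$$
This inequality passes to sums, and the absolute values of its coefficients add up to 12. Since $D_f(y)=2(1-4y^2)^2$, the function $f$ violates it by 2.

In higher dimension, interpolation fails as well: the bilinear interpolant of $(x_1+x_2)^2$ has an indefinite Hessian on every cell. We therefore need a smoother partition of unity and a way to generate only admissible core tensors.

### 2.2 Networks and tensor-product splines

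**Definition 1 (Network).** A network is a directed acyclic graph of units. Each unit applies the identity, the ReLU or the square to an affine function of its inputs. The *size* is the number of weights and biases, with shared copies counted separately.

A product of two numbers is a difference of two squares, so it has constant size.

Let $B_p$ be the centered B-spline of order $p$. It is nonnegative, it is supported in $[-p/2,p/2]$, and its integer translates sum to one. It satisfies $B_p'(u)=B_{p-1}(u+\frac12)-B_{p-1}(u-\frac12)$ [7]. We use the $C^2$ cubic spline
$$B(u)=B_4(u)=\tfrac16\big[(2-|u|)_+^3-4(1-|u|)_+^3\big].$$
For a core tensor $W=(W_k)_{k\in\mathbb Z^d}$ and a spacing $\rho>0$, define
$$S_\rho W(z)=\sum_k W_k\prod_{j=1}^d B(z_j/\rho-k_j).\tag{1}$$
This is the high-rank form of [9], with one branch per coordinate.

### 2.3 Main theorems: Universality and its obstruction

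**Theorem 1.** *For every $0<\varepsilon\le\frac12$ there is a network $F_\theta$ with $P=O(\varepsilon^{-d/2})$ trainable parameters $\theta\in\Theta=[-2d,2d]^P$, size $O(\varepsilon^{-d/2}\log^{n+1}(1/\varepsilon))$ and depth $O(\log^{n+1}(1/\varepsilon))$, such that:*

*(i) for every $\theta\in\Theta$, $F_\theta$ is a $C^2$ saddle function on $Q$;*

*(ii) for all $X,Y$ as above and every $f\in\mathcal S_1(X\times Y)$, some $\theta\in\Theta$ satisfies $\sup_{X\times Y}|F_\theta-f|\le C\varepsilon$.*

**Corollary 1 (Universality).** *The functions $\alpha F_\theta$, with $\alpha\ge0$ and all $\varepsilon$ and $\theta$, form a dense subset of $\mathcal S(X\times Y)$.*

For a family $\mathcal U\subset\mathcal S(Q)$, let $\Sigma_p(\mathcal U)$ be the set of nonnegative linear combinations of at most $p$ members. Put $\Sigma(\mathcal U)=\bigcup_p\Sigma_p(\mathcal U)$.

**Theorem 2.** *Let $p_0=(m+1)2^d+1$, and let $\mathcal U\subset\mathcal S(Q)$ be arbitrary. If $\Sigma(\mathcal U)$ is dense in $\mathcal S(Q)$, then every $f\in\mathcal S(Q)$ is a limit of functions in $\Sigma_{p_0}(\mathcal U)$, uniformly on compact subsets of $(0,1)^d$.*

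Thus an architecture cannot become universal merely by adding more and more saddle units. This contrasts with convex functions of one variable, which are generated by hinges and affine functions but not by boundedly many of them.

**Corollary 2 (Fixed fusion rules).** *Let $\sigma$ be a real function on a subset of $\mathbb R^k\times\mathbb R^k$ that is definable in the real exponential field. This includes every formula built from arithmetic operations, $\max$, $\exp$ and $\log$. Let $\mathcal U_\sigma$ consist of all functions in $\mathcal S(Q)$ of the form $\sigma(u(x),v(y))$, with arbitrary branch maps $u,v$. Then $\Sigma(\mathcal U_\sigma)$ is not dense in $\mathcal S(Q)$.*

The case $\sigma(u,v)=uv$ covers every separable network whose products are individually convex–concave. Some additional hypothesis on the target, as in [22], is therefore necessary for such networks. The case $\sigma(u,v)=\langle u,v\rangle$ shows that constraining blocks of any fixed rank also fails.

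### 2.4 Detailed analysis

Throughout this subsection, $0<\varepsilon\le\frac12$. The first lemma turns inexact samples into an exact shape.

**Lemma 1 (Restoring the shape).** *Let $g$ be a $C^3$ saddle function on $Q'$ whose partial derivatives of orders one to three are bounded by $A\ge1$. Put*
$$\rho=\frac{\varepsilon}{2d^2A},\qquad \delta=\frac{\varepsilon\rho^2}{4d}.\tag{2}$$
*If $|W_k-g(\rho k)|\le\delta$ whenever $\rho k\in Q'$, then $S_\rho W+\varepsilon(|x|^2-|y|^2)$ is a $C^2$ saddle function on $Q$. It is within $(d+1)\varepsilon$ of $g$ there.*

We next need a small family of smooth saddle functions. Let $N=\lfloor(1+2\sqrt{d/\varepsilon})^d\rfloor$ and $P=(d+1)N$. The parameter $\theta\in\Theta$ lists the coefficients of $N$ affine functions $\ell_i(x,h)$ on $\mathbb R^m\times\mathbb R^n$. Define
$$E_\theta(x,y)=\min_{h\in[-1,1]^n}\Big(\max_i\ell_i(x,h)+\langle h,y\rangle\Big).$$
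With $w=(h,t)\in\mathbb R^{n+1}$, its smooth version is $g_\theta(z)=\min_w H_\theta(z,w)$, where
$$H_\theta(z,w)=t+\langle h,y\rangle+\varepsilon|w|^2+\varepsilon^{-3}\Big[\sum_{i=1}^N(\ell_i(x,h)-t)_+^4+\sum_{j=1}^n(|h_j|-1)_+^4\Big].\tag{3}$$

**Lemma 2.** *(i) For every $f\in\mathcal S_1(X\times Y)$, some $\theta\in\Theta$ satisfies $|E_\theta-f|\le\varepsilon$ on $X\times Y$.*

*(ii) For every $\theta\in\Theta$, $g_\theta$ is a $C^3$ saddle function, and $|g_\theta-E_\theta|\le C\varepsilon$ on $Q$.*

*(iii) There are $R=C/\varepsilon$ and $A=\varepsilon^{-C}$ with the following properties for all $\theta\in\Theta$ and $z\in Q'$. The minimizer of $H_\theta(z,\cdot)$ lies in $[-R,R]^{n+1}$, and $H_\theta(z,\cdot)$ is $A$-Lipschitz on this box. The partial derivatives of $g_\theta$ of orders one to three are bounded by $A$ at $z$.*

The grid in (2) has far more than $\varepsilon^{-d/2}$ nodes. The next two lemmas let the network compute only the entries of $W$ that it needs.

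**Lemma 3 (Continuous ternary search).** *For each $z$ in some set, let $\varphi(z,\cdot)$ be convex and $A$-Lipschitz on $[-R,R]$. Suppose a network computes $\varphi$ there within $\eta>0$, and let $T$ be a positive integer with $T\ge\log_{3/2}(2RA/\eta)$. Then $2T+1$ copies of this network and $O(T)$ further weights compute $\min_{|u|\le R}\varphi(z,u)$ within $(3T+2)\eta$.*

**Lemma 4 (Branch nets).** *Let $0<\rho\le\frac12$ and $r\in\{-4,\dots,0\}$. There are networks $\omega_r,\nu_r$ of size $O(\log(1/\rho))$ such that, for $t\in[0,1]$,*
$$\omega_r(t)=\sum_{k\equiv r\ (\mathrm{mod}\ 5)}B(t/\rho-k).$$
*At most one term is nonzero. If its index is $k$, then $\nu_r(t)=\rho k$.*

Theorem 2 rests on a rigidity property. Suppose $z=\sum_j p_jz_j$ is a convex combination of points $z_j\ne z$ that all differ from $z$ only in $x$. We call
$$\gamma(g)=\sum_jp_jg(z_j)-g(z)$$
a *gap at $z$*. If the points differ from $z$ only in $y$, the gap is defined with the opposite sign. Every gap is a linear functional that is nonnegative on saddle functions.

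**Lemma 5 (Rigid approximants).** *Let $f\in\mathcal S(Q)$ and $\eta>0$, and let $U\subset(0,1)^m$ and $V\subset(0,1)^n$ be finite. There are $\tilde f\in\mathcal S(Q)$ and finite sets $E\subset Z\subset Q$ such that:*

*(i) $U\times V\subset Z$, and $|\tilde f-f|\le\eta$ on $U\times V$;*

*(ii) $|E|=(m+1)2^d$;*

*(iii) every $z\in Z\setminus E$ has a gap $\gamma_z$, using only points of $Z$, with $\gamma_z(\tilde f)=0$.*

The essential point is that $|E|$ does not depend on the accuracy. Finally, we show that Theorem 1 can neither be made much smaller nor dispense with products.

**Theorem 3 (Optimality).** *Suppose a fixed architecture of size $s$ and depth $L$ approximates every $f\in\mathcal S_1(Q)$ within $\varepsilon\le c$, for suitable weights. Then*
$$sL(L+\log s)\ge c\,\varepsilon^{-d/2}.$$
*This holds even if the approximants need not be saddle functions.*

**Property 1 (ReLU alone is insufficient).** *Every continuous piecewise affine saddle function on $Q$ has the form $a(x)+b(y)$. In particular, its distance from $x_1y_1$ is at least $1/4$.*

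## 3 Network architecture

Take $A$ and $R$ from Lemma 2, and $\rho$ and $\delta$ from (2). None of them depends on $\theta$.

**Core net.** The function $H_\theta$ in (3) is a network of size $O(N)$ and constant depth. Applying Lemma 3 to each of the $n+1$ coordinates of $w$ gives a network $G_\theta$ with $|G_\theta-g_\theta|\le\delta$ on $Q'$. It defines the core tensor $W_k=G_\theta(\rho k)$.

**Branch nets.** Each coordinate $z_j$ is passed to the fixed networks of Lemma 4. They return the nearby grid nodes and their spline weights.

**Output.** The network is
$$F_\theta(z)=\sum_{r\in\{-4,\dots,0\}^d}\underbrace{G_\theta\big(\nu_{r_1}(z_1),\dots,\nu_{r_d}(z_d)\big)}_{\text{core entry}}\ \prod_{j=1}^d\underbrace{\omega_{r_j}(z_j)}_{\text{branch }j}\ +\ \varepsilon(|x|^2-|y|^2).\tag{4}$$
The only restriction on $\theta$ is a box, which can be enforced by clipping.

**Connections to MIONet.** On $Q$, the sum in (4) equals the high-rank MIONet (1), with a core that is generated on demand. The core net itself is only approximately convex–concave and may have kinks of the wrong sign. Because it is read only at grid nodes, those kinks never reach the output. The individual terms of (4) need not be saddle functions.

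## 4 Applications

### 4.1 Saddle regression

Suppose we observe $M$ independent pairs $(z_i,f(z_i)+\xi_i)$. Here $f\in\mathcal S_1(X\times Y)$, the $z_i$ have law $\mu$, and the $\xi_i$ are independent standard Gaussian noise.

**Corollary 3.** *For large $M$, take $\varepsilon=(\log M/M)^{2/(4+d)}$, and let $\hat\theta$ minimize the empirical squared error over $\Theta\cap\varepsilon\mathbb Z^P$. Then $F_{\hat\theta}$ is a saddle function, and*
$$\mathbb E\|F_{\hat\theta}-f\|_{L^2(\mu)}^2\le C(\log M/M)^{4/(4+d)}.$$
*For uniform $\mu$ on $Q$, every estimator has worst-case risk at least $cM^{-4/(4+d)}$.*

### 4.2 Monotone vector fields

A field $\mathcal T$ is monotone if $\langle\mathcal T(u)-\mathcal T(v),u-v\rangle\ge0$ for all $u,v$. Learned monotone operators are used in image recovery [14]. Following Krauss's representation of such operators by saddle functions [12], take $m=n$ and set
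$$\mathcal T_F(u)=\tfrac12(\nabla_xF-\nabla_yF)(u,u).$$

**Corollary 4.** *For every $\alpha\ge0$ and $\theta\in\Theta$, the field $\mathcal T_{\alpha F_\theta}$ is monotone on $[0,1]^m$. Every continuous monotone field on $[0,1]^m$ is a limit of such fields, uniformly on compact subsets of the interior.*

The target field need not be a gradient.

## 5 Conclusions

Saddle functions admit an explicit universal architecture that preserves their shape exactly. Its size has the same exponent $d/2$ as max-affine approximation of convex functions. Sums of individually constrained units with a fixed fusion rule are not universal, even with two scalar inputs.

The results are theoretical, and we have not trained the network (4). Its constants grow at least exponentially with $d$, and a polylogarithmic factor separates Theorems 1 and 3. It would be useful to reduce these overheads and to treat constraints on three or more groups of inputs.

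## Appendix A. Proofs

**Proof of Lemma 1.** Write $s=S_\rho W$ and fix $z\in Q$. The value $s(z)$ is a convex combination of entries $W_k$ with $\|\rho k-z\|_\infty<2\rho$, and these nodes lie in $Q'$. Hence
$$|s(z)-g(z)|\le\delta+2dA\rho\le\varepsilon.$$
The quadratic term is at most $d\varepsilon$ in absolute value, which gives the stated error.

Apply the formula for $B_p'$ twice and sum by parts. This expresses $\partial_i\partial_js(z)$, including the case $i=j$, as a convex combination of the quotients
$$\rho^{-2}\big(W_{k+e_i+e_j}-W_{k+e_i}-W_{k+e_j}+W_k\big).$$
All nodes involved are within $2\rho$ of $z$ in the maximum norm. Replacing $W$ by the samples of $g$ changes each quotient by at most $4\delta/\rho^2$. The resulting quotient is an average of $\partial_i\partial_jg$ over the convex hull of its nodes. Therefore
$$|\partial_i\partial_js(z)-\partial_i\partial_jg(z)|\le4\delta/\rho^2+2dA\rho=2\varepsilon/d.$$
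The two Hessians thus differ by at most $2\varepsilon$ in operator norm. It follows that $\nabla_x^2s\succeq-2\varepsilon I$ and $\nabla_y^2s\preceq2\varepsilon I$. Adding $\varepsilon(|x|^2-|y|^2)$ gives a saddle function. ∎

**Proof of Lemma 2.** (i) We use the fact that an $L$-Lipschitz convex function on a convex set has a subgradient of norm at most $L$ at every point. On $X\times[-1,1]^n$ define
$$\Phi(x,h)=\max_{y\in Y}\big(f(x,y)-\langle h,y\rangle\big).$$
This function is jointly convex and $\sqrt d$-Lipschitz, and $|\Phi|\le d$. Moreover,
$$f(x,y)=\min_{h\in[-1,1]^n}\big(\Phi(x,h)+\langle h,y\rangle\big).\tag{5}$$
Indeed, every $h$ gives a value at least $f(x,y)$. A supergradient of $f(x,\cdot)$ at $y$ of norm at most 1 gives equality.

Consider the pairs $(p,s)$ in which $s$ is a subgradient of $\Phi$ at $p$ and $|s|\le\sqrt d$. Choose a maximal family $(p_i,s_i)$ whose sums $p_i+s_i$ are more than $2\sqrt\varepsilon$ apart. These sums lie in a ball of radius $2\sqrt d$, so by comparing volumes there are at most $N$ of them. Set $\ell_i(p)=\Phi(p_i)+\langle s_i,p-p_i\rangle$, repeating one function if necessary. All coefficients lie in $[-2d,2d]$, and $\ell_i\le\Phi$.

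For any pair $(p,s)$, maximality gives an index $i$ with $|p+s-p_i-s_i|\le2\sqrt\varepsilon$. Then
$$\Phi(p)-\ell_i(p)\le\langle s-s_i,p-p_i\rangle\le\tfrac14|p+s-p_i-s_i|^2\le\varepsilon.$$
Together with (5), this proves (i).

(ii) The function $H_\theta$ is jointly convex in $(x,w)$ and affine in $y$. Its minimum over $w$ is therefore convex in $x$ and concave in $y$.

Also, $H_\theta$ is $C^3$ and $\nabla_w^2H_\theta\succeq2\varepsilon I$. By the implicit function theorem, the minimizer $w(z)$ is $C^2$. Since $\nabla g_\theta(z)=\nabla_zH_\theta(z,w(z))$, the function $g_\theta$ is $C^3$.

Write $\Phi_\theta=\max_i\ell_i$ and let $z\in Q$. Taking $h$ optimal for $E_\theta$ and $t=\Phi_\theta(x,h)$ gives $g_\theta\le E_\theta+C\varepsilon$.

For the reverse bound we use $av-\varepsilon^{-3}v_+^4\le a^{4/3}\varepsilon$, valid for $a>0$ and all real $v$. With $a=1$ it gives
$$t+\varepsilon^{-3}\sum_i(\ell_i(x,h)-t)_+^4\ge\Phi_\theta(x,h)-\varepsilon.$$
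Projecting $h$ onto $[-1,1]^n$ changes $\Phi_\theta(x,h)+\langle h,y\rangle$ by at most $(2d+1)\sum_j(|h_j|-1)_+$. The same inequality with $a=2d+1$ now gives $H_\theta\ge E_\theta-C\varepsilon$.

(iii) Let $z\in Q'$. At $w=(0,\Phi_\theta(x,0))$ we have $H_\theta\le C$, while $H_\theta\ge\varepsilon|w|^2-C|w|$ everywhere. Hence $|w(z)|\le C/\varepsilon=:R$.

On $Q'\times[-R,R]^{n+1}$, all derivatives of $H_\theta$ up to order three are bounded by $\varepsilon^{-C}$. Differentiate the identities $\nabla_wH_\theta(z,w(z))=0$ and $\nabla g_\theta(z)=\nabla_zH_\theta(z,w(z))$ twice. This expresses the derivatives of $g_\theta$ up to order three as fixed polynomials in those derivatives of $H_\theta$ and the entries of $(\nabla_w^2H_\theta)^{-1}$. The latter are at most $1/(2\varepsilon)$ in absolute value, which proves the bound. ∎

**Proof of Lemma 3.** Suppress $z$, and let $\hat\varphi$ be the given network. Start with the interval $[-R,R]$. Replace the current interval $[a,a+3b]$ by $[a+\lambda b,\,a+\lambda b+2b]$, where
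$$\lambda=\min\Big\{1,\ \eta^{-1}\big(\hat\varphi(a+b)-\hat\varphi(a+2b)\big)_+\Big\}.$$
The lengths are fixed in advance, so a step uses two copies of $\hat\varphi$ and $O(1)$ further weights. The new interval always contains the middle third of the old one.

Points of the left third are discarded only if $\lambda>0$. In that case $\varphi(a+2b)-\varphi(a+b)\le2\eta$, and convexity gives $\varphi\ge\varphi(a+b)-2\eta$ on the left third.

Points of the right third are discarded only if $\lambda<1$. In that case $\varphi(a+b)-\varphi(a+2b)\le3\eta$, and convexity gives $\varphi\ge\varphi(a+2b)-3\eta$ on the right third.

Each step therefore raises the minimum by at most $3\eta$. After $T$ steps the interval has length at most $\eta/A$. Evaluating $\hat\varphi$ at its left endpoint has total error at most $(3T+2)\eta$. ∎

**Proof of Lemma 4.** Put $u=t/\rho-r$, and let $J$ be the least integer with $5\cdot2^J\ge1/\rho+6$. Then $u\in[0,5\cdot2^J]$. Since $B$ vanishes outside $(-2,2)$, at most one term of the sum is nonzero.

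Apply the folds $u\mapsto|u-5\cdot2^j|$ for $j=J-1,\dots,0$. They preserve the distance to $5\mathbb Z$ and produce a number $u'\in[0,5]$. Thus $\omega_r(t)=B(\min(u',5-u'))$.

If the term $k=r+5q$ is nonzero, then $|u-5q|<2$ and $0\le q<2^J$. Starting again from the original $u$, compute for $j=J-1,\dots,0$
$$b_j=\min\{1,(u-5\cdot2^j+3)_+\},\qquad u\leftarrow u-5\cdot2^jb_j.$$
By induction, $b_j$ is exactly the $j$th binary digit of $q$. Set $\nu_r(t)=\rho(r+5\sum_j2^jb_j)$. Both networks have size $O(J)$. ∎

**Proof of Theorem 1.** Partial minimization over an interval preserves convexity and the Lipschitz constant in the remaining variables. We may therefore apply Lemma 3 to $H_\theta$ successively $n+1$ times.

Use the same $T$ each time and the initial tolerance $\eta=\delta/(3T+2)^{n+1}$. Since $R$, $A$ and $1/\delta$ are at most $\varepsilon^{-C}$, a value $T=O(\log(1/\varepsilon))$ is admissible at every stage. The resulting network $G_\theta$ satisfies $|G_\theta-g_\theta|\le\delta$ on $Q'$ for all $\theta\in\Theta$. It has size $O(NT^{n+1})$ and depth $O(T^{n+1})$.

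Formula (4) uses $5^d$ copies of $G_\theta$ and $O(\log(1/\varepsilon))$ further weights. This gives the stated size and depth.

Let $W_k=G_\theta(\rho k)$, and group the terms of (1) by the residue of $k$ modulo 5. Lemma 4 shows that $F_\theta=S_\rho W+\varepsilon(|x|^2-|y|^2)$ on $Q$. Lemma 1 proves (i). Combined with Lemma 2(ii), it also gives
$$|F_\theta-E_\theta|\le C\varepsilon\quad\text{on }Q,\ \text{for every }\theta\in\Theta.\tag{6}$$
Now Lemma 2(i) proves (ii). ∎

**Proof of Corollary 1.** For $f\in\mathcal S(X\times Y)$ and $L>0$, put
$$f_1(x,y)=\max_{v\in Y}\big(f(x,v)-L|y-v|\big),\qquad f_2(x,y)=\min_{u\in X}\big(f_1(u,y)+L|x-u|\big).$$
The function $f_1$ is convex in $x$ as a maximum of convex functions. It is concave in $y$ as a partial maximum of a jointly concave function. Symmetrically, $f_2$ is a saddle function.

Moreover, $f_2$ is $L$-Lipschitz in each input, and uniform continuity gives $f_2\to f$ uniformly as $L\to\infty$. Apply Theorem 1 to $f_2/\alpha$ with $\alpha$ large. ∎

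**Proof of Lemma 5.** Here $X=[0,1]^m$ and $Y=[0,1]^n$. We choose distinct anchors $y_i\in Y$, each with a convex piecewise affine branch $b_i:X\to\mathbb R$.

*Interior anchors.* For each $(u,v)\in U\times V$, choose $n+1$ interior points $y_i$ whose convex hull contains $v$. Take them so close to $v$ that $f(u,y_i)\ge f(u,v)-\eta$, and keep all anchors distinct. Let $b_i$ be an affine minorant of $f(\cdot,y_i)$ with $b_i(u)=f(u,y_i)$.

*Corner anchors.* Every vertex of $Y$ is also an anchor, with the branch
$$b_*(x)=\min_Qf+K\sum_{e\in\{0,1\}^m}\big(1-\|x-e\|_1/\tau\big)_+.$$
Choose $0<\tau<\frac12$ so small that $b_*=\min_Q f$ on $U$. Choose $K>0$ so large that $b_*$ dominates all other branches at the vertices of $X$.

Each function $\|x-e\|_1$ is affine on $X$, so $b_*$ is convex. It is affine on each of the $2^m$ corner simplices and on the truncated cube that remains. Let $E_X$ be the set of vertices of these polytopes. Then $|E_X|=(m+1)2^m$. Put $E=E_X\times\{0,1\}^n$, which proves (ii).

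*The approximant.* Define
$$\tilde f(x,y)=\max\Big\{\sum_ip_ib_i(x):\ p\ge0,\ \sum_ip_i=1,\ \sum_ip_iy_i=y\Big\}.\tag{7}$$
This function is polyhedral convex in $x$ and polyhedral concave in $y$. It is also Lipschitz in $x$ uniformly in $y$. Hence $\tilde f\in\mathcal S(Q)$.

For $u\in U$, every branch satisfies $b_i(u)\le f(u,y_i)$. Concavity gives $\tilde f(u,v)\le f(u,v)$ on $U\times V$. The anchors chosen for $(u,v)$ give $\tilde f(u,v)\ge f(u,v)-\eta$.

For an interior anchor $y_i$, the set
$$R_i=\{x\in X:\tilde f(x,y_i)\le b_i(x)\}$$
is a possibly empty polytope, and $\tilde f(\cdot,y_i)=b_i$ on it. Let $Z_X$ consist of $U$, $E_X$ and the vertices of all the $R_i$. Let $Z_Y$ consist of $V$ and all anchors. With $Z=Z_X\times Z_Y$, property (i) holds.

*Vanishing gaps.* Let $(x,y)\in Z\setminus E$. There are three cases.

1. Suppose $y$ is a vertex of $Y$. Then $\tilde f(\cdot,y)=b_*$ and $x\notin E_X$. Write $x$ as a convex combination of the vertices of a corner simplex or of the truncated cube. The resulting gap vanishes.

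2. Suppose $y$ is not a vertex of $Y$, and some optimal $p$ in (7) uses only anchors different from $y$. Then
$$\tilde f(x,y)=\sum_ip_ib_i(x)\le\sum_ip_i\tilde f(x,y_i)\le\tilde f(x,y),$$
so the corresponding gap vanishes. Such a $p$ exists if $y$ is not an anchor. It also exists if $x$ is a vertex of $X$, by the choice of $K$.

3. Otherwise, $y=y_i$ is an interior anchor and $x$ is not a vertex of $X$. Let $\beta(x')$ be the maximum in (7) at $(x',y_i)$ under the extra constraint $p_i=0$. The corner anchors make this constraint feasible, and $\beta$ is continuous. Every feasible $p$ is a mixture of the point mass at $i$ and a feasible vector with $p_i=0$. Thus $\tilde f(\cdot,y_i)=\max(b_i,\beta)$.

   Since case 2 fails, $b_i(x)>\beta(x)$. So $R_i$ contains a neighborhood of $x$ in $X$, and $x$ is not a vertex of $R_i$. Write $x$ as a convex combination of the vertices of $R_i$. The gap vanishes because $b_i$ is affine. ∎

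**Proof of Theorem 2.** Fix $f,U,V,\eta$, and take $\tilde f,Z,E,\gamma_z$ from Lemma 5.

We claim that the linear map $g\mapsto\big(g|_E,(\gamma_z(g))_{z\in Z\setminus E}\big)$ is injective on $\mathbb R^Z$. Suppose $g\ne0$ lies in its kernel. After changing sign, we may assume $\max_Zg>0$. Choose a maximizer $z$ of largest Euclidean norm. Then $z\notin E$, and $\gamma_z(g)=0$ expresses $z$ as a convex combination of other maximizers. This contradicts the strict convexity of $|\cdot|^2$.

Consequently there is a finite $\kappa$ such that, for all $g$,
$$\max_Z|g|\le\kappa\Big(\max_E|g|+\sum_{z\in Z\setminus E}|\gamma_z(g)|\Big).\tag{8}$$

Put $\Gamma=\sum_z\gamma_z$. For any $\zeta>0$, the hypothesis gives $g=\sum_jt_ju_j\in\Sigma(\mathcal U)$ within $\zeta$ of $\tilde f$. Since $\Gamma(\tilde f)=0$, we have $\Gamma(g)\le2|Z|\zeta$.

Apply the conic Carathéodory theorem to the vectors $(u_j|_E,\Gamma(u_j))\in\mathbb R^{p_0}$. It gives $g'\in\Sigma_{p_0}(\mathcal U)$ with $g'|_E=g|_E$ and $\Gamma(g')=\Gamma(g)$. All gaps of the saddle function $g'$ are nonnegative, so
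$$\sum_z|\gamma_z(g'-\tilde f)|=\Gamma(g')\le2|Z|\zeta.$$
By (8), $\max_Z|g'-\tilde f|\le\kappa(1+2|Z|)\zeta$. For small $\zeta$, we obtain $|g'-f|\le2\eta$ on $U\times V$.

Now let $U$ and $V$ exhaust the rational points of the open cubes, and let $\eta\to0$. This produces a sequence in $\Sigma_{p_0}(\mathcal U)$ converging to $f$ on a dense product set. Finite saddle functions on a product of open convex sets that converge to finite limits on a dense product subset converge uniformly on compact subsets [15, Theorem 35.4]. By continuity the limit is $f$. ∎

**Proof of Corollary 2.** Choose distinct interior points $x^1,\dots,x^q$ and $y^1,\dots,y^q$, with $q^2>p_0(2kq+1)$. For $g\in\Sigma_{p_0}(\mathcal U_\sigma)$, the matrix $(g(x^a,y^b))$ has the form
$$\Big(\sum_{j=1}^{p_0}t_j\,\sigma(u_{ja},v_{jb})\Big)_{a,b\le q}.$$
It therefore lies in the image of a definable map of $p_0(2kq+1)$ real variables.

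The real exponential field is o-minimal [23]. In an o-minimal structure, definable images and closures do not increase dimension [21, Chapter 4]. The closure of this set of matrices thus has empty interior in $\mathbb R^{q\times q}$.

On the other hand, adding sufficiently small smooth bumps at the $q^2$ points to $|x|^2-|y|^2$ preserves its shape. The matrices of saddle functions therefore contain an open set. By Theorem 2, $\Sigma(\mathcal U_\sigma)$ cannot be dense. ∎

**Proof of Theorem 3.** Fix a smooth function $\psi$ supported in $(0,1)^d$, positive at the center, with $\|\nabla^2\psi\|\le2$. For signs $\chi_k$ indexed by $k\in\{0,\dots,q-1\}^d$, let
$$f_\chi(z)=c_0\Big(|x|^2-|y|^2+q^{-2}\sum_k\chi_k\psi(qz-k)\Big).$$
For small $c_0=c_0(d)$, all these functions belong to $\mathcal S_1(Q)$.

Choose $q$ of order $\varepsilon^{-1/2}$ so that the bumps, including the factor $c_0q^{-2}$, exceed $\varepsilon$ at their centers. Subtracting $c_0(|x|^2-|y|^2)$ from the network costs $O(1)$ weights. The signs of the resulting networks shatter the $q^d$ centers.

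Networks with $s$ weights, depth $L$, and piecewise polynomial activations of bounded degree and boundedly many pieces have VC dimension $O(sL^2+sL\log s)$ [4, 3]. The claim follows. ∎

**Proof of Property 1.** Subdivide $Q$ into polytopes on which $f$ is affine. Across an interior facet with normal $(\nu_x,\nu_y)$, the gradient jumps by $t(\nu_x,\nu_y)$ for some scalar $t$. Convexity in $x$ forces $t\ge0$ if $\nu_x\ne0$. Concavity in $y$ forces $t\le0$ if $\nu_y\ne0$. Hence $\nabla_xf$ does not jump across any facet with $\nu_y\ne0$.

For almost every $(x,y,y')$, the segment from $(x,y)$ to $(x,y')$ crosses only such facets and avoids all faces of lower dimension. Thus $\nabla_xf(x,y)=\nabla_xf(x,y')$ almost everywhere. By continuity, $f(x,y)-f(x,y')$ does not depend on $x$, so $f$ is additive.

The alternating sum over the corners of the $(x_1,y_1)$-square is 0 for an additive function and 1 for $x_1y_1$. This gives the bound $1/4$. ∎

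**Proof of Corollary 3.** Rounding $\theta$ toward zero to $\varepsilon\mathbb Z^P$ changes $E_\theta$ by $O(\varepsilon)$. By (6) and Lemma 2(i), the finite class $\mathcal F$ of rounded networks is uniformly bounded and contains a function within $C\varepsilon$ of $f$. Also, $\log|\mathcal F|\le C\varepsilon^{-d/2}\log(1/\varepsilon)$.

Least squares over a uniformly bounded finite class has risk at most
$$C\Big(\min_{F\in\mathcal F}\|F-f\|^2_{L^2(\mu)}+\frac{1+\log|\mathcal F|}{M}\Big)$$
[17, Lemma 4]. Substituting $\varepsilon$ gives the upper bound.

For the lower bound, $\mathcal S_1(Q)$ contains a $C^2$ ball around the known function $c_0(|x|^2-|y|^2)$. The minimax squared risk over such a ball is at least $cM^{-4/(4+d)}$ [19]. ∎

**Proof of Corollary 4.** For a differentiable saddle function $F$, the two tangent inequalities at $(u,u)$ give
$$2\langle\mathcal T_F(u),v-u\rangle\le F(v,u)-F(u,v).\tag{9}$$
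Adding the same inequality with $u$ and $v$ exchanged proves monotonicity.

Given a continuous monotone field $\mathcal T$, let $\Lambda=\max|\mathcal T|$ and define
$$K(x,y)=\max_\pi\Big(\int\langle\mathcal T(u),x-u\rangle\,d\pi(u)-\Lambda\Big|y-\int u\,d\pi(u)\Big|\Big),$$
where $\pi$ ranges over probability measures on $[0,1]^m$. The objective is affine in $x$ and jointly concave in $(y,\pi)$, so $K$ is a Lipschitz saddle function. It satisfies
$$\langle\mathcal T(y),x-y\rangle\le K(x,y)\le\langle\mathcal T(x),x-y\rangle.$$
The lower bound uses the point mass at $y$. The upper bound uses $\langle\mathcal T(u),x-u\rangle\le\langle\mathcal T(x),x-u\rangle$ and $|\mathcal T(x)|\le\Lambda$.

By Corollary 1, choose $F=\alpha F_\theta$ within $\eta$ of $K$. Then (9) gives $\langle\mathcal T_F(u)-\mathcal T(v),v-u\rangle\le\eta$. If $u$ is at distance at least $r$ from the boundary, take $v$ at distance $r$ from $u$ in the direction of $\mathcal T_F(u)-\mathcal T(u)$. This yields
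$$|\mathcal T_F(u)-\mathcal T(u)|\le\eta/r+\sup_{|v-u|\le r}|\mathcal T(v)-\mathcal T(u)|.$$
Choosing first $r$ and then $\eta$ small completes the proof. ∎

## References

[1] B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

[2] G. Balázs, A. György, and C. Szepesvári. Near-optimal max-affine estimators for convex regression. *AISTATS*, 2015.

[3] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

[4] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[5] E. M. Bronshtein. Extremal convex functions. *Siberian Mathematical Journal*, 19, 1978.

[6] Y. Chen, Y. Shi, and B. Zhang. Optimal control via neural networks: A convex approach. *ICLR*, 2019.

[7] C. de Boor. *A Practical Guide to Splines*. Springer, 1978.

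[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[9] P. Jin, S. Meng, and L. Lu. MIONet: Learning multiple-input operators via tensor product. arXiv:2202.06137, 2022.

[10] S. Johansen. The extremal convex functions. *Mathematica Scandinavica*, 34, 1974.

[11] A. Juditsky and A. Nemirovski. On well-structured convex–concave saddle point problems and variational inequalities with monotone operators. *Optimization Methods and Software*, 37, 2022.

[12] E. Krauss. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. *Nonlinear Analysis*, 9, 1985.

[13] Y. Park and Y. Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325, 2026.

[14] J.-C. Pesquet, A. Repetti, M. Terris, and Y. Wiaux. Learning maximally monotone operators for image recovery. *SIAM Journal on Imaging Sciences*, 14, 2021.

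[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] P. Schiele, E. Luxenberg, and S. Boyd. Disciplined saddle programming. *TMLR*, 2024.

[17] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48, 2020.

[18] G. C. Shephard. Approximation problems for convex polyhedra. *Mathematika*, 11, 1964.

[19] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

[20] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[21] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[22] X. Warin. Saddle networks: Structure-preserving architectures for convex-concave functions. arXiv:2605.28894, 2026.

[23] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.

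[24] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[25] D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.
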